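\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Potential weights and implicit designs with many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{chen} characterizes the treatment assignment probabilities under which a population regression coefficient is a contrast of potential outcomes. This describes the least squares estimator when the sample Gram matrix can be replaced by its expectation. We give a necessary and sufficient condition for the estimator that needs no such replacement. It covers general specifications with finite-valued treatments, scalar or panel outcomes, and a number of regressors proportional to the sample size. When leverages are asymptotically nonrandom, the condition is computed from a matrix fixed point. Chen's condition is the limit as leverage vanishes; in general it is neither necessary nor sufficient. We also solve the new condition. In a fully interacted regression, for instance, constant propensity scores are replaced by scores shrunk toward equal allocation in proportion to each unit's leverage.
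\end{abstract}

\maketitle

\section{Introduction}

Regressions in empirical work are often long. Besides the treatment, they contain fixed effects for small cells, flexible functions of covariates, and interactions with the treatment. Their coefficients are read as causal effects because treatment is as good as randomly assigned, with no claim that the regression describes outcomes correctly. Which assignment processes support this reading?

\citet{chen} answers this question for the population coefficient of any specification. That coefficient attaches a \emph{potential weight} $\rho^0_i(w)$ to the outcome of unit $i$ under treatment $w$. It is \emph{minimally quasi-experimental} if it does not move when all potential outcomes of a unit shift by a common amount, which is the level independence of \citet{bbmt}. Chen's main theorem says that this happens exactly when the true assignment probabilities satisfy
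\begin{equation}\label{eq:chen}
\sum_w \pi_i(w)\rho_i^0(w)=0\qquad\text{for every } i .
\end{equation}
Solutions of \eqref{eq:chen} are called \emph{implicit designs}. Computing them recovers, with converses, results of \citet{angrist}, \citet{kline}, \citet{ai}, and \citet{ghk}.

The theorem bears on a reported estimate through one approximation: the sample Gram matrix is treated as equal to its expectation. When the number $K$ of regressors is proportional to the number $n$ of units, this approximation generally fails. We remove it, for treatments assigned independently across units.

First, our main result (Theorem~\ref{thm:main}) characterizes when the OLS \emph{estimator} is asymptotically minimally quasi-experimental, and identifies what it estimates. The condition has the form \eqref{eq:chen} with different weights. It does not require any entry of the hat matrix, on or off the diagonal, to vanish. The new weights can be computed from a deterministic fixed point, up to an error of the order of the largest standard deviation of a leverage. Chen's weights start the iteration that finds this fixed point, and Chen's theorem is recovered as leverage vanishes.

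Second, we solve for the designs when outcomes are scalar and all treatment coefficients are of interest (Theorem~\ref{thm:transfer}). A long regression turns the true propensity scores into \emph{effective} propensity scores. The true design satisfies the new condition exactly when the effective one satisfies Chen's. Every design that satisfies Chen's condition and has leverage below $1/3$ has such a counterpart, and the counterpart is unique if leverage is at most $1/11$.

Third, we work out regressions with many controls and with many interactions. In both families, \eqref{eq:chen} can hold exactly while the estimator has a nonvanishing bias under the sharp null of no effects. It can also fail while the estimator is consistent for a causal contrast.

Several literatures anticipate parts of the analysis. For the interacted regression of \citet{lin} under complete randomization, \citet{ld} find a bias term driven by leverage and \citet{song} computes higher-order terms, both with $K=o(n)$. \citet{lyw} reach $K\asymp n$ by changing the estimator. \citet{cjn} allow many controls under an approximately correct outcome model. These papers do not characterize the designs that justify a given regression. On the technical side, the closest work is \citet{nllm}, who derive a scalar self-consistent equation for the inverse Gram matrix of a sample of at least order $K\log K$ rows; \citet{ngdl} study subsampled OLS.\footnote{For proportional asymptotics in sketching and for incoherent frames, see \citet{dl} and \citet{kunisky}. Our fixed point is an instance of the coherent potential approximation of \citet{soven}. The proof adapts the leave-one-out method of random matrix theory \citep{sb}, and the uniqueness argument is a matrix version of that of \citet{yates}.} Our equation is matrix-valued because a unit contributes exactly one of several possible sets of rows.

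Section~\ref{sec:main} states the main results. Section~\ref{sec:apps} treats particular specifications, Section~\ref{sec:ext} allows some dependence in assignment, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Potential weights with many regressors}\label{sec:main}

We use the design-based setting of \citet{chen}. Unit $i\in\{1,\dots,n\}$ receives treatment $W_i\in\{0,\dots,J\}$ with probabilities $\pi_i(w)>0$, and $\pi$ is the \emph{design}.\footnote{In Theorem~\ref{thm:main}, treatments that a unit never receives may be deleted from that unit's list. The proof is unchanged.} Potential outcomes $y_i(w)\in\R^T$ and regressors $z_i(w)\in\R^{T\times K}$ are nonrandom. Let $\hat\beta$ be the OLS coefficient of $y_i(W_i)$ on $z_i(W_i)$, set to zero under collinearity. We study $\hat\tau=\lambda'\hat\beta$ for a nonrandom $\lambda$. Several contrasts can be handled one at a time. Limits are taken along a sequence of populations in which $J$ and $T$ are fixed and everything else may vary with $n$.

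Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Define
\[
\hat G=\sum_i z_i(W_i)'z_i(W_i),\qquad G=\E\hat G,\qquad F=\sum_{i,w}z_i(w)'z_i(w).
\]
A subscript $-i$ omits unit $i$ from a sum, and we assume that each $F_{-i}$ is invertible. Chen's weights and the largest population leave-one-out leverage are
\[
\rho^0_i(w)=n\lambda'G^{-1}z_i(w)',\qquad h(\pi)=\max_{i,w}\|z_i(w)G_{-i}^{-1}z_i(w)'\| .
\]

\begin{defn}
The estimator $\hat\tau$ is \emph{asymptotically minimally quasi-experimental} (AMQE) if, for every sequence of nonrandom arrays $c_i\in[-1,1]^T$, replacing each $y_i(w)$ by $y_i(w)+c_i$ changes $\hat\tau$ by $o_p(1)$.
\end{defn}

By linearity, AMQE means that $\hat\tau\to_p0$ whenever outcomes are bounded and treatment has no effect.

\subsection{Core intuition}

Take $T=1$. If $W_i=w$, the weight that $\hat\tau$ places on unit $i$'s outcome is
\[
\lambda'\bigl(\hat G_{-i}+z_i(w)'z_i(w)\bigr)^{-1}z_i(w)'
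=\frac{\lambda'\hat G_{-i}^{-1}z_i(w)'}{1+z_i(w)\hat G_{-i}^{-1}z_i(w)'} .
\]
With few regressors, the denominator is close to one and $\hat G_{-i}$ is close to $G$. This gives $\rho_i^0(w)/n$. With many regressors, the denominator discounts the unit by its leverage, and the discount may differ across treatments. Weights that average to zero before discounting need not do so afterward.

The numerator changes as well, because all other units are also discounted. However, it is linear in $\hat G_{-i}^{-1}$. If the denominator is nearly nonrandom, we therefore need only the \emph{mean} of the inverse Gram matrix, however much the matrix fluctuates. We find that mean by replacing each unit's random assignment with a nonrandom matrix that has the same average effect on the fit.

\subsection{General setup}

Let $d=(J+1)T$. Stack $z_i(0),\dots,z_i(J)$ into $Z_i\in\R^{d\times K}$, and stack $y_i\in\R^d$ likewise. Let $D_i$ be the $d\times d$ diagonal matrix that selects the $T$ rows for treatment $W_i$, and let $\Pi_i=\E D_i$. Thus $\hat G=\sum_iZ_i'D_iZ_i$.

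\begin{as}\label{as:reg}
For a fixed $\kappa\in(0,1)$:
\begin{enumerate}
\item The $W_i$ are independent and $\pi_i(w)\ge\kappa$.
\item The event $\cA=\{\hat G_{-i}\succeq\kappa F\text{ for all }i\}$ has probability tending to one.
\item $n\lambda'F^{-1}\lambda\le1/\kappa$ and $\sqrt n\max_i|Z_i\hat G^{-1}\lambda|\to_p0$.
\end{enumerate}
\end{as}

Part (2) rules out near collinearity. It asks $\hat G$ to be comparable to $G$, but not close to it. Part (3) says that $\hat\tau$ is on the scale of an average and that no unit dominates it. The quantities in both parts can be computed without knowing $\pi$.

For any weights $\rho$, define their estimand, imbalance, and norm by
\begin{gather*}
\tau(\rho)=\frac1n\sum_{i,w}\pi_i(w)\rho_i(w)y_i(w),\qquad
\cI(\rho)=\frac1n\sum_i\Bigl|\sum_w\pi_i(w)\rho_i(w)\Bigr|,\\
\|\rho\|_n^2=\frac1n\sum_{i,w}|\rho_i(w)|^2 .
\end{gather*}
The \emph{expected potential weights} are
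\[
\bar\rho_i(w)=n\lambda'\,\E[\hat G^{-1}1_{\cA}\mid W_i=w]\,z_i(w)' .
\]
They average over the assignments of all other units. The next construction evaluates this average. Let $\dg\Gamma$ retain the $T\times T$ diagonal blocks of a $d\times d$ matrix $\Gamma$ and set the rest to zero. For positive definite $d\times d$ matrices $B=(B_1,\dots,B_n)$, put
\[
\Gamma_i(B)=Z_i\Bigl(\sum_{j\ne i}Z_j'B_jZ_j\Bigr)^{-1}Z_i' .
\]

\begin{defn}
An \emph{effective assignment} for $\pi$ is a positive definite solution of
\begin{equation}\label{eq:fp}
B_i=\bigl[\Pi_i^{-1}\{I+\dg\Gamma_i(B)\}-\Gamma_i(B)\bigr]^{-1},\qquad i=1,\dots,n .
\end{equation}
With $G^\sharp=\sum_jZ_j'B_jZ_j$, the \emph{effective potential weights} are
\[
\rho_i^\sharp(w)=n\lambda'\bigl(G^\sharp_{-i}+z_i(w)'z_i(w)\bigr)^{-1}z_i(w)' .
\]
We call $\pi$ an \emph{effective implicit design} if it has an effective assignment and $\sum_w\pi_i(w)\rho_i^\sharp(w)=0$ for every $i$.
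\end{defn}

\begin{lemma}\label{lem:fp}
There is at most one effective assignment. When it exists, iterating \eqref{eq:fp} from $B_i=\Pi_i$ converges to it. It exists if $h(\pi)<1$, and then $(1-h(\pi))\Pi_i\preceq B_i\preceq\Pi_i$.
\end{lemma}

Finally, let $\hat\Gamma_i=Z_i\hat G_{-i}^{-1}Z_i'$ be the sample leave-one-out leverage matrix of unit $i$. We measure its randomness by
\[
\nu_n^2=\max_i\E\bigl[\,\|\hat\Gamma_i-\E[\hat\Gamma_i\mid\cA]\|^2\bigm|\cA\,\bigr].
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:reg}, the following hold for a constant $C$ that depends only on $(\kappa,J,T)$.
\begin{enumerate}
\item Whenever $\frac1n\sum_i|y_i|^2=O(1)$, we have $\hat\tau-\tau(\bar\rho)\to_p0$. The estimator is AMQE if and only if $\cI(\bar\rho)\to0$. In that case, for uniformly bounded outcomes,
\[
\hat\tau=\frac1n\sum_i\sum_{w\ne0}\pi_i(w)\bar\rho_i(w)\{y_i(w)-y_i(0)\}+o_p(1).
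\]
\item If $\nu_n\le1/C$, then the effective assignment exists for all large $n$, and
\[
\|\bar\rho-\rho^\sharp\|_n\le C\nu_n+o(1).
\]
In particular, if $\nu_n\to0$, then part (1) holds with $\rho^\sharp$ in place of $\bar\rho$, so that
\[
\hat\tau\text{ is AMQE}\quad\Longleftrightarrow\quad\frac1n\sum_i\Bigl|\sum_w\pi_i(w)\rho_i^\sharp(w)\Bigr|\to0 .
\]
\item $\|\bar\rho-\rho^0\|_n\le Ch(\pi)+o(1)$. In particular, if $h(\pi)\to0$, then part (1) holds with $\rho^0$ in place of $\bar\rho$.
\end{enumerate}
\end{theorem}

Part (2) replaces a known Gram matrix by a weaker requirement: the leverages must concentrate, though they need not be small. Section~\ref{sec:apps} verifies this for many controls with no restriction on the off-diagonal entries of their hat matrix, and for many interactions.

\begin{rmk}[Recovering Chen's theorem]
Fix a population with $G$ invertible, and pool a growing number of independent copies of it in one regression. The weights $\rho^0$ do not change, Assumption~\ref{as:reg} holds by the law of large numbers, and $h(\pi)\to0$. By part (3), $\hat\tau$ converges to the population coefficient, and it is AMQE exactly when the original population satisfies \eqref{eq:chen}.
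\end{rmk}

\begin{rmk}[Random leverage]
The term $C\nu_n$ cannot be dropped. Split the units into pairs and give each pair its own regressor, equal to $2$ under treatment and $-1$ under control. Let $\pi_i(w)=1/2$, and let $\hat\tau$ average the $n/2$ coefficients. Assumption~\ref{as:reg} holds with $\kappa=1/10$. Equation \eqref{eq:fp} is solved with the own-pair entry of $G^\sharp_{-i}$ equal to $2$, so $\rho_i^\sharp(1)=-\rho_i^\sharp(0)=2/3$. But $\bar\rho_i(1)=13/20$ and $\bar\rho_i(0)=-7/10$, so by part (1) the estimator is not AMQE.
\end{rmk}

\subsection{Solving for the designs}

The weights $\rho^\sharp$ depend on $\pi$ through a nonlinear system. Even so, the effective implicit designs have a simple description in a leading case. Let $T=1$ and write $z_i(w)=[\zeta_i(w),x_i']$, where the controls $x_i$ do not depend on treatment. Suppose that all coefficients on $\zeta$ are of interest.

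Call an array $q$ with $\sum_wq_i(w)=1$ \emph{linear} if $\sum_wq_i(w)\zeta_i(w)$ is a linear function of $x_i$. This is the condition on expected assignments used by \citet{aaiw}. If $\pi$ has effective assignment $B$, define its \emph{effective propensity scores} by
\[
q_i^\pi=B_i\one/s_i,\qquad s_i=\one'B_i\one ,
\]
where $\one$ is the vector of ones. These scores sum to one over treatments, but we do not require them to be nonnegative.

\begin{theorem}\label{thm:transfer}
In this setting:
\begin{enumerate}
\item Equation \eqref{eq:chen} holds for all coefficients on $\zeta$ if and only if $\pi$ is linear. A design with an effective assignment is an effective implicit design for all these coefficients if and only if $q^\pi$ is linear.
\item Let $q$ be any design with $h(q)<1/3$. Then $q=q^\pi$ for some design $\pi$. With $\Gamma_i=\Gamma_i(B)$ evaluated at its effective assignment, this design satisfies
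\[
\pi_i(w)=q_i(w)\,\frac{1+(\Gamma_i)_{ww}}{s_i^{-1}+(\Gamma_iq_i)_w}.
\]
If $h(q)\le1/11$, then $\pi$ is unique.
\end{enumerate}
\end{theorem}

Thus moderate leverage does not destroy the existence of an implicit design, whatever the specification. It changes which design a researcher must defend.

\section{Theoretical applications and examples}\label{sec:apps}

\subsection{Many controls}

Return to general $T$, and let $z_i(w)=[\zeta_i(w),X_i]$. Here $\zeta_i(w)$ has a fixed number of columns, while $X_i$ may have any number, such as several non-nested sets of fixed effects. Let $P$ project onto the columns of the stacked $X_i$, let $M=I-P$, and write $P_{ii}$ and $M_{ii}$ for their $T\times T$ diagonal blocks. Put $\bar\zeta_i=\E\zeta_i(W_i)$ and $\dot\zeta_i(w)=\zeta_i(w)-\bar\zeta_i$, and stack the $\bar\zeta_i$ into $\bar\zeta$. Define
\[
\Omega^0=\sum_i\E[\dot\zeta_i(W_i)'\dot\zeta_i(W_i)],\qquad
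\Omega=\sum_i\E[\dot\zeta_i(W_i)'M_{ii}\dot\zeta_i(W_i)].
\]

\begin{prop}\label{prop:controls}
Suppose that Assumption~\ref{as:reg}(1) holds, that $\lambda'=[\lambda_1',0]$, and that $\lambda_1$ and the $\zeta_i(w)$ are uniformly bounded. Suppose also that $\|P_{ii}\|\le1-\kappa$, $\Omega^0\succeq\kappa nI$, and $\max_i\|(M\bar\zeta)_i\|=o(\sqrt n)$. Then Assumption~\ref{as:reg} holds with a smaller $\kappa$, $\nu_n\to0$, and $\|\rho^\sharp-\rho^c\|_n\to0$, where
\[
\rho_i^c(w)=n\lambda_1'(\bar\zeta'M\bar\zeta+\Omega)^{-1}\bigl\{(M\bar\zeta)_i+M_{ii}\dot\zeta_i(w)\bigr\}' .
\]
Moreover, with $\mathcal N=\{a:M\bar\zeta a=0\}$,
\[
\cI(\rho^c)=0\iff\lambda_1\in\Omega\mathcal N,\qquad\qquad
\cI(\rho^0)=0\iff\lambda_1\in\Omega^0\mathcal N .
\]
\end{prop}

If $M\bar\zeta=0$, both conditions hold for every $\lambda_1$. The linear propensity scores of \citet{angrist} and \citet{ghk} therefore survive many controls, although the estimand changes. With a single binary treatment and $T=1$, unit $i$'s effect receives weight proportional to $M_{ii}\pi_i(0)\pi_i(1)$. The factor $M_{ii}$ is familiar from \citet{cjn}. If $M\bar\zeta\ne0$, the two conditions can select different contrasts.

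\begin{ex}
Regress the outcome on a binary $W_i$, on $W_iv_i$, and on group effects, and evaluate the fitted treatment effect at $v=\bar v$. Let $\pi_i(1)=1/v_i$ vary within some group. This is a linear-odds design in the spirit of \citet{kline}, and $\mathcal N$ is spanned by $(0,1)'$. Hence \eqref{eq:chen} holds exactly when $\bar v$ is the mean of $v_i$ weighted by $\pi_i(0)$. The new condition calls for the weights $M_{ii}\pi_i(0)$.

Take equally many groups with $v=(2,4)$ and with $v=(2,2,2)$. The two means are $28/11$ and $32/13$, and neither imbalance depends on the number of groups. At $\bar v=28/11$, equation \eqref{eq:chen} holds for every $n$, but $\hat\tau$ is not AMQE. At $\bar v=32/13$, the reverse is true.\footnote{In this small example one could repair the population calculation by treating each group as a unit and demeaning within it. Proposition~\ref{prop:controls} needs no such grouping.}
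\end{ex}

\subsection{Many interactions}

We first show that Theorem~\ref{thm:main}(2) also applies when a number of regressors proportional to $n$ depend on treatment.

\begin{prop}\label{prop:random}
\begin{enumerate}
\item Under Assumption~\ref{as:reg}, if $\max_{i\ne j}\|Z_i\hat G^{-1}Z_j'\|\to_p0$, then $\nu_n\to0$.
\item Let the pairs $(Z_i,\pi_i)$ be drawn independently and then held fixed, and let Assumption~\ref{as:reg}(1) hold. Suppose that $|\lambda|\le1/\kappa$, that $\frac1n\sum_i\E Z_i'Z_i\succeq\kappa I$, and that $\E\exp(\kappa|Z_ia|^2)\le2$ for all unit vectors $a$. There is $\alpha_0=\alpha_0(\kappa,J,T)>0$ such that, if $K\le\alpha_0n$, then almost surely Assumption~\ref{as:reg} holds with a smaller $\kappa$ and $\nu_n\to0$.
\end{enumerate}
\end{prop}

Now let $T=1$ and consider the fully interacted regression
\begin{equation}\label{eq:int}
Y_i=x_i'\beta_0+\sum_{w=1}^J1(W_i=w)\,x_i'\tau_w+\epsilon_i,
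\end{equation}
with all entries of all $\tau_w$ of interest. Let $X$ have rows $x_i'$. Call $X$ \emph{irreducible} if the only diagonal matrices that map its column space into itself are multiples of the identity. This excludes, for example, saturated covariates. For irreducible $X$, the designs that satisfy \eqref{eq:chen} are those that are constant across units.

\begin{prop}\label{prop:int}
Let $X$ be irreducible, with $x_i'(X'X)^{-1}x_i<1/(J+1)$ for all $i$. The system
\[
\ell_i=s_ix_i'\Bigl(\sum_js_jx_jx_j'\Bigr)^{-1}x_i,\qquad s_i=\frac{1-(J+1)\ell_i}{1-\ell_i}
\]
has exactly one solution with all $s_i>0$. The effective implicit designs of \eqref{eq:int} are exactly
\[
\pi_i(w)=\ell_i+\{1-(J+1)\ell_i\}\,q(w),
\]
where $q$ ranges over the positive probability vectors. Under each of them, the estimand $\tau(\rho^\sharp)$ for $\tau_w$ is the coefficient from regressing $y_i(w)-y_i(0)$ on $x_i$ with weights $s_i$.
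\end{prop}

Each arm must first receive probability $\ell_i$, and only the remainder is divided in common proportions.\footnote{A related subtraction of leverage from a sampling probability appears in the debiasing weights of \citet{nllm}.} When the $\ell_i$ differ, equal allocation is the only constant design that qualifies. The estimand does not depend on $q$, and it downweights units with high leverage. The correction matters at first order.

\begin{ex}\label{ex:gauss}
Let $J=1$, $n=2m$, and $x_i=(1,\xi_i')'$. For $i\le m$, draw $\xi_i\sim N(0,I_p)$ independently, with $p=\lfloor\alpha m\rfloor$, and treat with probability $\pi_A\in(0,1)$. For $i>m$, set $\xi_i=0$ and treat with probability $\pi_B\in(0,1)$. Let $\hat\tau$ be the coefficient on $W_i$ in \eqref{eq:int}. Equation \eqref{eq:chen} holds if and only if $\pi_A=\pi_B$. For small enough $\alpha>0$, almost surely, $\hat\tau$ is AMQE if and only if $\pi_A=\alpha+(1-2\alpha)\pi_B$.
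\end{ex}

\section{Extension: Dependent assignment}\label{sec:ext}

Independently assigned clusters or strata of bounded size are already covered, since each can be treated as a unit with a vector outcome. Large strata can be handled by coupling.

\begin{prop}\label{prop:dep}
Let $W$ satisfy Assumption~\ref{as:reg}. Let $\tilde W$ be another assignment on the same probability space, with Gram matrix $\tilde G$ and estimator $\tilde\tau$. Suppose that $\P(\tilde G\succeq\kappa F)\to1$ and $\max_i\P(\tilde W_i\ne W_i\mid W)\to_p0$. Then $\tilde\tau-\hat\tau\to_p0$ whenever $\frac1n\sum_i|y_i|^2=O(1)$. Hence Theorem~\ref{thm:main}, with the weights of $W$, also describes $\tilde\tau$.
\end{prop}

Such a coupling exists for complete randomization within strata whose sizes all grow faster than $\log n$. Draw $W$ independently with the target shares. Within each stratum, choose the excess units of each oversubscribed arm uniformly, and allocate them at random to the vacant places. By exchangeability the result is completely randomized. By Hoeffding's inequality the fraction moved out of each arm vanishes uniformly over strata.

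\section{Conclusion}\label{sec:conc}

A long regression still imposes one balance equation per unit on the assignment process. Leverage enters that equation, and it can change both the designs that justify the regression and the effect being estimated. When leverages concentrate, a proposed design can be checked without outcome data by iterating \eqref{eq:fp} and computing $\cI(\rho^\sharp)$.

Our conclusions about the estimator are asymptotic and concern consistency only. They require overlap, and either independent units or the coupling of Section~\ref{sec:ext}. When leverages remain random, Theorem~\ref{thm:main}(1) still applies, but we have no general formula for its weights beyond their definition as expectations.

\appendix

\section{Proofs of key results}

Inequalities between tuples of matrices hold unit by unit. We write $Z$ and $y$ for the stacked $Z_i$ and $y_i$, and we identify $D$, $\Pi$, and $B$ with block-diagonal matrices. The positive constants $c$ and $C$ may change from line to line.

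\subsection{The fixed point}

Define
\[
\cV_i(\Gamma)=\E[(\Pi_i^{-1}D_i-I)\Gamma(\Pi_i^{-1}D_i-I)]=\Pi_i^{-1}\dg\Gamma-\Gamma .
\]
This map is linear and order preserving, and $\cV_i(I)\preceq\Pi_i^{-1}$. For $\Gamma\succeq0$, let $\phi_i(\Gamma)=\{\Pi_i^{-1}+\cV_i(\Gamma)\}^{-1}$. Then
\begin{equation}\label{eq:phi}
(1+\|\dg\Gamma\|)^{-1}\Pi_i\preceq\phi_i(\Gamma)\preceq\Pi_i .
\end{equation}
Equation \eqref{eq:fp} reads $B=\Psi(B)$, where $\Psi(B)_i=\phi_i(\Gamma_i(B))$. The map $\Psi$ is continuous and order preserving, and $\Gamma_i(aB)=\Gamma_i(B)/a$. Call a positive definite $B$ a subsolution if $B\preceq\Psi(B)$, and a supersolution if $B\succeq\Psi(B)$.

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Let $B$ be a subsolution and $B^*$ a supersolution. Let $a$ be the smallest number with $B\preceq aB^*$. If $a>1$, then for every $i$,
\[
B_i\preceq\Psi(aB^*)_i=a\{a\Pi_i^{-1}+\cV_i(\Gamma_i(B^*))\}^{-1}\prec a\Psi(B^*)_i\preceq aB_i^* .
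\]
This contradicts minimality. So every subsolution lies below every supersolution, which gives uniqueness.

By \eqref{eq:phi}, $\Pi$ is a supersolution, so the iterates from $\Pi$ decrease. If a subsolution exists, they stay above it and converge to a fixed point. If $h=h(\pi)<1$, then $\|\dg\Gamma_i((1-h)\Pi)\|\le h/(1-h)$. By \eqref{eq:phi}, $(1-h)\Pi$ is then a subsolution.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\bar\Gamma_i\succeq0$ and $\bar B_i=\phi_i(\bar\Gamma_i)$. If $\delta=\max_i\|\Gamma_i(\bar B)-\bar\Gamma_i\|<1$, then the effective assignment exists and $(1-\delta)\bar B\preceq B\preceq(1+\delta)\bar B$.
\end{lemma}

\begin{proof}
For $a>0$,
\[
a\Psi(a\bar B)_i^{-1}=\bar B_i^{-1}+(a-1)\Pi_i^{-1}+\cV_i(\Gamma_i(\bar B)-\bar\Gamma_i).
\]
The last term lies between $-\delta\Pi_i^{-1}$ and $\delta\Pi_i^{-1}$. Thus $(1-\delta)\bar B$ is a subsolution and $(1+\delta)\bar B$ is a supersolution.
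\end{proof}

We record three identities. Let $\Gamma\succeq0$. If $W_i=w$, then $D_i(I+\Gamma D_i)^{-1}$ equals $(I+\Gamma_{ww})^{-1}$ in block $(w,w)$ and zero elsewhere. Since $(I+\Gamma D_i)^{-1}=I-\Gamma D_i(I+\Gamma D_i)^{-1}$, it follows that $\|(I+\Gamma D_i)^{-1}\|\le1+\|\Gamma\|$. For nonrandom $\Gamma$ and $B_i=\phi_i(\Gamma)$, it also follows that
\begin{equation}\label{eq:match}
\begin{gathered}
\E[D_i(I+\Gamma D_i)^{-1}]=\Pi_i(I+\dg\Gamma)^{-1}=B_i(I+\Gamma B_i)^{-1},\\
\E[(I+\Gamma D_i)^{-1}]=(I+\Gamma B_i)^{-1}.
\end{gathered}
\end{equation}
Next, for $A\succeq0$ put $H_A(\Gamma)=(I+\Gamma A)^{-1}\Gamma=\Gamma(I+A\Gamma)^{-1}$. If $N\succ0$ and $\Gamma=Z_iN^{-1}Z_i'$, then $H_A(\Gamma)=Z_i(N+Z_i'AZ_i)^{-1}Z_i'$. Direct multiplication gives
\begin{equation}\label{eq:lip}
\Gamma-\Gamma^*=(I+\Gamma A)\{H_A(\Gamma)-H_A(\Gamma^*)\}(I+A\Gamma^*).
\end{equation}
Finally, at the effective assignment, with $\Gamma_i=\Gamma_i(B)$, \eqref{eq:match} gives
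\[
(G^\sharp)^{-1}Z_i'B_i=(G_{-i}^\sharp)^{-1}Z_i'(I+B_i\Gamma_i)^{-1}B_i=(G_{-i}^\sharp)^{-1}Z_i'\Pi_i(I+\dg\Gamma_i)^{-1}.
\]
By the Woodbury formula, therefore,
\begin{equation}\label{eq:gls}
\pi_i(w)\rho_i^\sharp(w)\text{ is block $w$ of }n\lambda'(G^\sharp)^{-1}Z_i'B_i .
\end{equation}
In particular, $\tau(\rho^\sharp)=\lambda'(Z'BZ)^{-1}Z'By$.

\subsection{Proof of Theorem~\ref{thm:main}}

Reparametrize so that $F=Z'Z=I$. Then $|\sqrt n\lambda|\le C$. To handle the event $\cA^c$, let $\varepsilon=\{\P(\cA^c)+1/n\}^{1/10}\to0$ and define
\[
R=(\hat G+\varepsilon I)^{-1},\qquad R_i=(\hat G_{-i}+\varepsilon I)^{-1},\qquad\tilde\Gamma_i=Z_iR_iZ_i' .
\]
All three have norm at most $L$, where $L=1/\kappa$ on $\cA$ and $L=1/\varepsilon$ on $\cA^c$. For large $n$ we have $L\ge1$ and $\E[L^81_{\cA^c}]\le\varepsilon^2$. On $\cA$, both $R-\hat G^{-1}$ and $\tilde\Gamma_i-\hat\Gamma_i$ have norm at most $C\varepsilon$.

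For nonrandom $u\in\R^{nd}$ and $b\in\R^K$ with $|u|,|b|\le1$, put
\[
\beta=R(Z'Du+b),\qquad r=u-Z\beta .
\]
Then $|\beta|\le2L$ and $|r|\le3L$. Every $o(1)$ below is uniform in $u$ and $b$.

Let $\beta^{(i)}$ be $\beta$ computed with $D_i=0$, and let $r_i^{(i)}=u_i-Z_i\beta^{(i)}$. Neither depends on $W_i$. The normal equations give $\beta-\beta^{(i)}=R_iZ_i'D_ir_i$, so
\begin{equation}\label{eq:loo}
r_i^{(i)}=(I+\tilde\Gamma_iD_i)r_i .
\end{equation}

\emph{Step 1: Fluctuations.} Change the treatment of unit $j$, and mark the new quantities with a star. The normal equations give $\beta^*-\beta=RZ_j'(D_j^*-D_j)r_j^*$. Applying \eqref{eq:loo} before and after the change gives $|r_j^*|\le(1+L)^2|r_j|$.

The Efron--Stein inequality \citep[Theorem 3.1]{blm} states that $\Var f\le\frac12\sum_j\E(f-f_j^*)^2$ for a function $f$ of independent variables, where $f_j^*$ redraws the $j$th variable. Hence, for nonrandom $a$,
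\begin{equation}\label{eq:es}
\Var(a'\beta)\le C\,\E\bigl[L^6\max_j|Z_jRa|^2\bigr].
\end{equation}
Take $a=\sqrt n\lambda$. The contribution of $\cA^c$ is at most $C\varepsilon^2$. On $\cA$ the integrand is bounded, and it tends to zero in probability by Assumption~\ref{as:reg}(3). So the variance is $o(1)$.

Now let $|y|^2\le n$, $u=y/\sqrt n$, and $b=0$. On $\cA$ we have $|\hat\tau-a'\beta|\le C\varepsilon$. By definition, $\tau(\bar\rho)=\E[\hat\tau1_\cA]$. Thus
\begin{equation}\label{eq:mean}
\tau(\bar\rho)=a'\E\beta+o(1),
\end{equation}
and $\hat\tau-\tau(\bar\rho)\to_p0$. By scaling, this holds whenever $|y|^2=O(n)$.

A level shift $c$ therefore changes $\hat\tau$ by $\frac1n\sum_i\{\sum_w\pi_i(w)\bar\rho_i(w)\}c_i+o_p(1)$. The supremum of the first term over $c_i\in[-1,1]^T$ is attained, and it lies between $\cI(\bar\rho)$ and $\sqrt T\,\cI(\bar\rho)$. This proves the equivalence in part (1). The final display of part (1) follows by shifting by $-y_i(0)$.

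\emph{Step 2: The mean.} Take any nonrandom matrices $0\preceq\bar\Gamma_i\preceq I/\kappa$. Put $\bar B_i=\phi_i(\bar\Gamma_i)$, $\bar G=Z'\bar BZ$, and $\eta^2=\max_i\E\|\tilde\Gamma_i-\bar\Gamma_i\|^2$. By \eqref{eq:phi}, $cI\preceq\bar B_i\preceq I$. Since $\cA$ is nonempty, $F_{-i}\succeq\kappa I$, and so $\bar G_{-i}\succeq cI$.

By \eqref{eq:loo},
\[
(D_i-\bar B_i)r_i=(D_i-\bar B_i)(I+\bar\Gamma_iD_i)^{-1}\bigl\{r_i^{(i)}+(\bar\Gamma_i-\tilde\Gamma_i)D_ir_i\bigr\}.
\]
The matrix in front of the braces is bounded and depends only on $W_i$. It has mean zero by \eqref{eq:match}. The term in $r_i^{(i)}$ therefore has mean zero, and Cauchy--Schwarz gives $|\E(D_i-\bar B_i)r_i|^2\le C\eta^2\E|r_i|^2$. Summing over $i$ yields $|\E(D-\bar B)r|\le C\eta$.

The normal equations say that $Z'Dr+b=\varepsilon\beta$. Taking expectations,
\[
Z'\bar B(u-Z\E\beta)+b=\varepsilon\E\beta-Z'\E(D-\bar B)r .
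\]
Consequently,
\begin{equation}\label{eq:de}
|\E\beta-\bar G^{-1}(Z'\bar Bu+b)|\le C\eta+o(1).
\end{equation}

For part (3), take $\bar\Gamma_i=0$, so that $\bar B=\Pi$. On $\cA$ we have $\hat G_{-i}\succeq\kappa G_{-i}$, and so $\eta\le Ch(\pi)+o(1)$. Combine \eqref{eq:mean} and \eqref{eq:de} with the inequality
\begin{equation}\label{eq:dual}
\kappa\|\rho-\rho^*\|_n\le\sup_{|y|^2\le n}|\tau(\rho)-\tau(\rho^*)| ,
\end{equation}
which holds for any weights $\rho$ and $\rho^*$ because $\pi_i(w)\ge\kappa$.

\emph{Step 3: Self-consistency.} Take $\bar\Gamma_i=\E[\hat\Gamma_i\mid\cA]$, so that $\eta\le\nu_n+o(1)$. Write $\approx$ for equality up to an error of norm at most $C\nu_n+o(1)$, uniformly in $i$. Setting $u=0$ in \eqref{eq:de} gives $\E R\approx\bar G^{-1}$. Hence
\[
H_{\bar B_i}(\Gamma_i(\bar B))=Z_i\bar G^{-1}Z_i'\approx\E[Z_iRZ_i']=\E H_{D_i}(\tilde\Gamma_i)\approx\E H_{D_i}(\bar\Gamma_i)=H_{\bar B_i}(\bar\Gamma_i).
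\]
The second approximation uses \eqref{eq:lip}, Cauchy--Schwarz, and $\E L^2\le C$. The last equality is \eqref{eq:match}. Both $\Gamma_i(\bar B)$ and $\bar\Gamma_i$ are bounded, so \eqref{eq:lip} now gives $\Gamma_i(\bar B)\approx\bar\Gamma_i$.

If $\nu_n$ is below a small enough constant, Lemma~\ref{lem:stab} applies with $\delta\le1/2$ for large $n$. The effective assignment then exists, with $B\approx\bar B$ and $B\succeq cI$. Thus $(Z'BZ)^{-1}Z'B\approx\bar G^{-1}Z'\bar B$. Together with \eqref{eq:gls} and \eqref{eq:mean}--\eqref{eq:dual}, this gives the bound in part (2).

Finally, $\cI(\cdot)$ is Lipschitz in $\|\cdot\|_n$, and so is $\tau(\cdot)$ when $|y|^2=O(n)$. This justifies the substitutions in parts (2) and (3). \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

\emph{Part (1).} Write $q=q^\pi$ and $m_i=\sum_wq_i(w)\zeta_i(w)'$. Then $Z_i'B_i\one=s_i(m_i',x_i')'$. The control columns of $Z_i$ are $\one x_i'$. So the blocks of $G^\sharp$ include $G_{12}=\sum_is_im_ix_i'$ and $G_{22}=\sum_is_ix_ix_i'$.

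By \eqref{eq:gls}, $\pi$ is an effective implicit design for all coefficients on $\zeta$ if and only if $[I,0](G^\sharp)^{-1}(m_i',x_i')'=0$ for all $i$. By block inversion, this says that $m_i=G_{12}G_{22}^{-1}x_i$ for all $i$. The right side is the fitted value from the $s$-weighted regression of $m_i$ on $x_i$, and $s_i>0$. So the condition holds exactly when $q$ is linear. The same calculation with $\Pi$ in place of $B$ treats \eqref{eq:chen}.

\emph{Part (2), one unit.} Drop the index $i$ and let $Q=\diag(q)$. Fix $\Gamma\succeq0$ with diagonal entries at most $\gamma$, so that $|(\Gamma q)_w|\le\gamma$. For a positive probability vector $\pi$, put $t_w=(1+\Gamma_{ww})q_w/\pi_w$. The matrix $\phi(\Gamma)$ formed from $\pi$ satisfies
\begin{equation}\label{eq:t}
\phi(\Gamma)^{-1}=\diag(t_w/q_w)-\Gamma .
\end{equation}
Hence $\phi(\Gamma)\one$ is proportional to $q$ if and only if $t_w=\sigma+(\Gamma q)_w$ for some scalar $\sigma$. In that case $\sigma=1/(\one'\phi(\Gamma)\one)$.

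The requirement $\sum_w\pi_w=1$ becomes
\[
\sum_w\frac{q_w(1+\Gamma_{ww})}{\sigma+(\Gamma q)_w}=1 .
\]
On $\sigma>-\min_w(\Gamma q)_w$, the left side decreases strictly from infinity to zero. So exactly one $\pi=\pi(\Gamma)$ works, and it is continuous in $\Gamma$. Since $\pi_w\ge q_w$ for some $w$ and $\pi_w\le q_w$ for some $w$, we get $1-\gamma\le\sigma\le1+2\gamma$. Therefore
\begin{equation}\label{eq:tb}
1-2\gamma\le t_w\le1+3\gamma,\qquad(1+3\gamma)^{-1}Q\preceq\phi(\Gamma)\preceq I .
\end{equation}

\emph{Existence.} Let $h=h(q)$ and $b=1-3h>0$. Consider the compact convex set of all $B$ with $bQ_i\preceq B_i\preceq I$. Map $B$ to the matrices $\phi_i(\Gamma_i(B))$ formed from the probabilities $\pi(\Gamma_i(B))$. This map is continuous. We may take $\gamma=h/b$, and then $(1+3\gamma)^{-1}=b$. By \eqref{eq:tb}, the map sends the set into itself. Brouwer's theorem gives a fixed point, which is the effective assignment of a design $\pi$ with $q^\pi=q$. The displayed formula for $\pi$ is the identity $t_w=\sigma+(\Gamma q)_w$.

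\emph{Uniqueness.} Let $\pi$ be any design with $q^\pi=q$, and let $b$ now be the largest number with $B\succeq bQ$. By \eqref{eq:tb}, $b\ge(1+3h/b)^{-1}$, that is, $b\ge1-3h$. If $h\le1/11$, we may therefore take $\gamma=1/8$. By \eqref{eq:phi} and \eqref{eq:tb}, $B_i^{-1}\succeq\Pi_i^{-1}\succeq\frac23Q_i^{-1}$.

Let starred quantities belong to a second such design, and set
\[
\Delta=\max_i\|Q_i^{1/2}\{(B_i^*)^{-1}-B_i^{-1}\}Q_i^{1/2}\| .
\]
Then $(B^*)^{-1}$ lies between $(1-\frac32\Delta)B^{-1}$ and $(1+\frac32\Delta)B^{-1}$. The map $B^{-1}\mapsto\Gamma_i(B)$ is order preserving and homogeneous of degree one. Hence $\pm(\Gamma_i^*-\Gamma_i)\preceq\frac32\Delta\,\Gamma_i$, and all entries of $\Gamma_i^*-\Gamma_i$ are at most $\delta=\frac32\gamma\Delta$ in absolute value.

Fix a unit. Some $w$ has $\pi_w^*\ge\pi_w$. For that $w$ we have $t_w^*\le(1+\delta)t_w$, so $t_w^*-t_w\le(1+3\gamma)\delta$. Across $w$, the differences $t_w^*-t_w=\sigma^*-\sigma+((\Gamma^*-\Gamma)q)_w$ vary by at most $2\delta$. By symmetry, $|t_w^*-t_w|\le(3+3\gamma)\delta$ for all $w$. Also, $\|Q^{1/2}(\Gamma^*-\Gamma)Q^{1/2}\|\le\delta$. Thus \eqref{eq:t} gives
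\[
\Delta\le(4+3\gamma)\delta=\tfrac{105}{128}\Delta .
\]
So $B^*=B$. Then $\Gamma_i^*=\Gamma_i$ for all $i$, and $\pi^*=\pi$. \qed

\section{Proofs for the applications and the extension}

\begin{proof}[Proof of Proposition~\ref{prop:controls}]
Let $\zeta$, $X$, and $Y$ stack $\zeta_i(W_i)$, $X_i$, and $y_i(W_i)$. Put $\hat S=\zeta'M\zeta$. By independence, $S=\E\hat S=\bar\zeta'M\bar\zeta+\Omega\succeq\kappa^2nI$. Changing $W_j$ moves $\hat S$ by at most $C(1+\|(M\zeta)_j\|)$. The Efron--Stein inequality thus gives $\hat S-S=O_p(\sqrt n)$.

With probability tending to one, then, $|\zeta a+Xg|^2\ge a'\hat Sa\ge cn|a|^2$ for all $a$ and $g$. Since $|Xg|\le|\zeta a+Xg|+C\sqrt n|a|$, we obtain $|\zeta a+Xg|^2\ge c(n|a|^2+|Xg|^2)$. It follows that $\hat G\succeq cF$. Also, $n\lambda'F^{-1}\lambda\le n\lambda_1'\hat S^{-1}\lambda_1\le C$.

Let $e_i(w)=\zeta_i(w)-(P\zeta)_i=(M\bar\zeta)_i+\dot\zeta_i(w)-(P(\zeta-\bar\zeta))_i$. The rows of $P$ have norm at most one. By Hoeffding's inequality, the last term is $O_p(\sqrt{\log n})$ uniformly in $i$, so $\max_{i,w}\|e_i(w)\|=o_p(\sqrt n)$. Block inversion gives
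\[
z_i(w)\hat G^{-1}\lambda=e_i(w)\hat S^{-1}\lambda_1,\qquad
z_i(w)\hat G^{-1}z_i(\tilde w)'=P_{ii}+e_i(w)\hat S^{-1}e_i(\tilde w)' .
\]
The first identity gives Assumption~\ref{as:reg}(3). The second expression is $P_{ii}+o_p(1)$ uniformly. So $\hat G_{-i}\succeq(\kappa/2)\hat G$ for all $i$ with probability tending to one, which gives Assumption~\ref{as:reg}(2). By the Woodbury formula, every block of $\hat\Gamma_i$ is $P_{ii}(I-P_{ii})^{-1}+o_p(1)$ uniformly. As $\hat\Gamma_i$ is bounded on $\cA$, we get $\nu_n\to0$.

Next, $\hat\tau=\lambda_1'\hat S^{-1}\zeta'MY$. When $|y|^2\le n$, we have $|\zeta'MY|\le Cn$, and $\hat\tau$ is bounded on $\cA$. Hence, uniformly in such $y$,
\[
\tau(\bar\rho)=\E[\hat\tau1_\cA]=\lambda_1'S^{-1}\E[\zeta'MY]+o(1)=\tau(\rho^c)+o(1).
\]
The last step uses $\E[(M\zeta)_i\mid W_i=w]=(M\bar\zeta)_i+M_{ii}\dot\zeta_i(w)$. By \eqref{eq:dual} and Theorem~\ref{thm:main}(2), $\|\rho^\sharp-\rho^c\|_n\to0$.

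Finally, $\sum_w\pi_i(w)\rho_i^c(w)=n\lambda_1'S^{-1}(M\bar\zeta)_i'$. This vanishes for all $i$ exactly when $\lambda_1\in S\mathcal N=\Omega\mathcal N$. Block inversion of $G$ shows that $\rho^0$ is given by the formula for $\rho^c$ with each $M_{ii}$ replaced by $I$ and $\Omega$ by $\Omega^0$. The same argument then treats $\rho^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
(1) Use the notation of the proof of Theorem~\ref{thm:main}. Fix $i$ and condition on $W_i=0$, an event of probability at least $\kappa$. Apply \eqref{eq:es} with $u=0$ and with $a'$ and $b'$ rows of $Z_i$. The maximum now runs over $j\ne i$. So the entries of $Z_iRZ_i'=H_{D_i}(\tilde\Gamma_i)$ have conditional variance $o(1)$, uniformly in $i$.

By \eqref{eq:lip}, two independent draws of $\tilde\Gamma_i$ differ by $o(1)$ in mean square on the event that both satisfy $\cA$. The complement contributes $o(1)$, because $\E[L^21_{\cA^c}]\to0$. Since $\tilde\Gamma_i$ is independent of $W_i$, its entries have unconditional variance $o(1)$, uniformly in $i$. Hence $\nu_n\to0$.

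(2) Work under the joint law of regressors and treatments. For a unit vector $a$, both $a'Fa$ and $a'\hat G_{-i}a$ are sums of independent sub-exponential variables. By Bernstein's inequality \citep[Theorem 2.8.1]{versh}, each deviates from its mean by more than $\kappa^2n/8$ with probability at most $2e^{-cn}$. Take a union bound over $i$ and over a $1/4$-net of the sphere of size at most $9^K$. For small $\alpha_0$, this gives $F\preceq CnI$ and $\hat G_{-i}\succeq cnI$ for all $i$, outside an event of exponentially small probability.

For $j\ne i$, the quantities $\hat G_{-i}^{-1}Z_j'$ and $\sqrt n\,\hat G_{-i}^{-1}\lambda$ are independent of $Z_i$. Outside the same event they have norm at most $C/\sqrt n$. Condition on the other units and use the sub-Gaussian tail of $Z_i$. With probability $1-O(n^{-2})$, all their products with $Z_i$ have norm at most $C\sqrt{\log n/n}$. The same bound holds with $\hat G$ in place of $\hat G_{-i}$, because $Z_i\hat G^{-1}=(I+\hat\Gamma_iD_i)^{-1}Z_i\hat G_{-i}^{-1}$.

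The failure probabilities are summable in $n$. Their conditional versions given the pairs $(Z_i,\pi_i)$ therefore tend to zero almost surely. Now apply part (1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Reparametrize with one coefficient vector per arm. Then $\Psi$ preserves diagonal matrices, so by Lemma~\ref{lem:fp} any effective assignment has the form $B_i=\diag(b_i(w))$. Let
\[
\ell_i(w)=b_i(w)x_i'\Bigl(\sum_jb_j(w)x_jx_j'\Bigr)^{-1}x_i .
\]
With $\gamma=\Gamma_i(B)_{ww}$, we have $\ell_i(w)=b_i(w)\gamma/(1+b_i(w)\gamma)$. So \eqref{eq:fp} is equivalent to
\begin{equation}\label{eq:diag}
\pi_i(w)=\ell_i(w)+\{1-\ell_i(w)\}b_i(w).
\end{equation}

Consider first equal allocation. The leverage bound gives $Jx_i'(X'X-x_ix_i')^{-1}x_i<1$, so $B_i=bI$ is a subsolution for small $b>0$. The effective assignment thus exists, and by symmetry it has the form $b_i(w)=s_i/(J+1)$. For matrices of this form, \eqref{eq:diag} is the stated system for $(s,\ell)$. That system therefore has exactly one positive solution.

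By irreducibility, an array is linear exactly when it is constant in $i$. By Theorem~\ref{thm:transfer}(1), $\pi$ is an effective implicit design exactly when its effective assignment has the form $b_i(w)=\tilde s_iq(w)$, with $\tilde s_i>0$ and $q$ a positive probability vector. Then $\ell_i(w)$ is the $\tilde s$-weighted leverage for every $w$. Summing \eqref{eq:diag} over $w$ shows that $\tilde s$ solves the stated system. So $\tilde s=s$, and \eqref{eq:diag} is the stated formula for $\pi$.

Conversely, for such a $\pi$, the choice $b_i(w)=s_iq(w)$ satisfies \eqref{eq:diag}. The estimand follows from \eqref{eq:gls}, because $q(w)$ cancels within each arm.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:gauss}]
Write $\pi_A(w)$ and $\pi_B(w)$ for the arm probabilities. Take $\alpha$ below all of them and small enough for Proposition~\ref{prop:random}(2). Put $\bar\Gamma_i=\diag(\alpha/(\pi_A(w)-\alpha))$ for $i\le m$, and $\bar\Gamma_i=0$ otherwise. Then $\bar B_i$ is diagonal, with entries $b_A(w)=(\pi_A(w)-\alpha)/(1-\alpha)$ in the first group and $b_B(w)=\pi_B(w)$ in the second.

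For $i>m$, $\Gamma_i(\bar B)=O(1/n)$. For $i\le m$, block inversion gives
\[
\Gamma_i(\bar B)_{ww}=b_A(w)^{-1}\xi_i'\Bigl(\sum_{j\ne i}\xi_j\xi_j'\Bigr)^{-1}\xi_i+O(1/n)(1-\xi_i'g_i)^2,
\]
where $g_i$ is the coefficient from regressing $1$ on $\xi$ without unit $i$. The quadratic form is a ratio of independent $\chi_p^2$ and $\chi^2_{m-p}$ variables. Almost surely, it tends to $\alpha/(1-\alpha)$ uniformly in $i$. Each $g_i$ is independent of $\xi_i$, and it is bounded outside an event of exponentially small probability. So the second term is almost surely $O(\log n/n)$ uniformly. By Lemma~\ref{lem:stab}, $\|B-\bar B\|\to0$.

Let $e\in\R^m$ be the residual from regressing $1$ on $\xi$ in the first group. Then $|e|^2\sim\chi^2_{m-p}$, so $|e|^2/m\to1-\alpha$. Under $\bar B$, the intercept of arm $w$ puts weight $\theta_w/m$ on each unit $i>m$, and weight $(1-\theta_w)e_i/|e|^2$ on unit $i\le m$, where
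\[
\theta_w=\frac{b_B(w)}{b_B(w)+b_A(w)|e|^2/m}.
\]
The imbalance of these weights lies between $|\theta_1-\theta_0|$ and $C|\theta_1-\theta_0|$. It tends to zero exactly when $b_A(w)/b_B(w)$ is the same in both arms, that is, when $\pi_A=\alpha+(1-2\alpha)\pi_B$. Now apply \eqref{eq:gls} and Theorem~\ref{thm:main}(2). The same weights with $\pi$ in place of $b$ show that \eqref{eq:chen} holds exactly when $\pi_A=\pi_B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Normalize $F=I$ and let $r=y-Z\hat\beta$. This is a function of $W$, and $|r|^2\le Cn$ on $\cA$. The two sets of normal equations give $\tilde\tau-\hat\tau=\lambda'\tilde G^{-1}Z'(\tilde D-D)r$. Hence, on $\cA\cap\{\tilde G\succeq\kappa I\}$,
\[
|\tilde\tau-\hat\tau|^2\le\frac Cn\sum_i1(\tilde W_i\ne W_i)|r_i|^2 .
\]
On $\cA$, the conditional mean of the right side given $W$ is at most $C\max_i\P(\tilde W_i\ne W_i\mid W)$, which is $o_p(1)$. The conditional Markov inequality completes the proof.
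\end{proof}

\end{document}
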